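# Purifying Quantum Gossip: Lossless Consensus and Random Purification by Local Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum gossip symmetrizes a network while preserving every permutation-invariant expectation, but it cannot lower the entropy. Dicke-state preparation improves purity but erases part of this information. We show that one ancilla of fixed dimension per node removes the conflict. Local maps that depend neither on the number $m$ of nodes nor on the connected graph drive the network into the symmetric subspace, while its original registers converge to the gossip output. First, in every dimension $d$, randomly scheduled swap tests with ancilla resets converge exactly to the random purification channel; no rate is claimed for this rule. Second, for qubits with three-level ancillas, a pairwise rule attains the highest purity possible for any lossless channel insensitive to the order of the inputs. It reaches error $\varepsilon$ in $O(\kappa m^2\log m\,\log(m/\varepsilon))$ random interactions, where $\kappa$ is a normalized relaxation time of the graph. Third, for every fixed $d$, a rule with $d-1$ ancilla qubits per node and maps on at most $d$ nodes converges in polynomial time, provided the selection probabilities are at least inverse polynomial. With a shared Haar-random ancilla basis, it implements random purification without a Schur transform.

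## I. Introduction

A quantum network reaches consensus when local interactions make its state invariant under permutations of the nodes. The gossip algorithm of Mazzarella, Sarlette and Ticozzi [1] does this by random swaps. It preserves all collective information, but it is unital, so the entropy can only grow.

Ticozzi [2] asked whether consensus can be reached with a pure state. He noted that linearity forbids this in general, and gave a pairwise dynamics that prepares a Dicke state in each excitation sector. This type of dynamics is now understood quantitatively, through closed equations for pair correlations [3–5]. Its purity comes at the cost of information: it sends a singlet and the corresponding triplet to the same state. How pure, then, can a consensus state be if no collective information is lost, and can unsupervised local interactions reach it?

Global operations suggest what to aim for. Every permutation-invariant state has a purification in the symmetric subspace of enlarged nodes [6]. The *random purification channel* of Tang, Wright and Zhandry [7] turns $m$ copies of an unknown mixed state into $m$ copies of one random purification of it. The channel has been simplified and generalized [8, 9], and applied to tomography and cloning [10, 11]. These constructions act jointly on all copies, and the circuits of [7, 10] use Schur transforms designed for the given $m$. A different primitive, anti-symmetrization, has an implementation by controlled swaps [12].

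The closest local protocol is due to Brahmachari, Hulse, Pfister and Marvian [13]. Random swap tests remove the singlets from a set of qubits and leave all collective information in the remaining ones. The singlets are set aside, so the network as a whole does not end in the symmetric subspace.

We show that the whole network can be brought there, without loss, by a fixed dissipative rule.

- **Theorem 1** obtains the random purification channel as the exact limit of a pairwise rule, in every dimension and with the smallest possible ancilla. It gives no rate.
- **Theorem 2** gives a pairwise rule for qubits whose limit has optimal purity in the sense of Lemma 2. On expanders it takes $m^2$ steps up to logarithms, the order already required by the lossy Dicke dynamics [5].
- **Theorem 3** gives polynomial convergence for each fixed $d$, using larger ancillas and maps on up to $d$ nodes.

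The fast rules use the ancillas as labels that divide the nodes into classes. When a singlet is found inside a class, its members are placed in different classes. A singlet carries no spin, so this gives an unbiased kick to the spin of each class. The squared spins then grow by a fixed amount on average, and only $O(m^2)$ such events are expected. A related random walk grows symmetric sets of qubits in [14]. For $d>2$ an antisymmetric pair is no longer neutral. We show that antisymmetric $k$-tuples become neutral once the antisymmetric $(k+1)$-tuples are exhausted, which allows an induction.

Section II fixes notation and recalls the existing algorithms. Section III contains the purity bound and the three dynamics, and Section IV works out a three-node example. Two general convergence lemmas are proved in the appendices.

## II. Background

### A. Consensus states and collective information

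Each of $m\ge2$ nodes holds a *data* register $\mathbb C^d$, $d\geq2$, and an *ancilla* $\mathbb C^D$. For a permutation $\pi$, the unitary $U_\pi$ permutes whole nodes, and $s_\pi$ permutes only the data. The *symmetric subspace* $\mathcal S$ consists of the vectors fixed by all $U_\pi$. For a pair $e$ and a set $K$ of nodes, write

$$P_e^\pm=\frac{I\pm U_e}{2},\qquad A_K=\frac1{|K|!}\sum_{\pi\in \mathfrak S_K}\operatorname{sgn}(\pi)\,s_\pi,\qquad \mathcal G_K(X)=\frac1{|K|!}\sum_{\pi\in \mathfrak S_K}U_\pi XU_\pi^\dagger .$$

The measurement $\{P_e^+,P_e^-\}$ is the *swap test*, and it *fails* on outcome $P^-_e$. A state is supported on $\mathcal S$ exactly when no swap test can fail. This is stronger than the symmetric state consensus of [1], which only requires the state to commute with the $U_\pi$.

A data operator is *collective* if it commutes with every $s_\pi$. Schur–Weyl duality gives $(\mathbb C^d)^{\otimes m}=\bigoplus_\lambda V_\lambda\otimes W_\lambda$, with collective operators acting on $V_\lambda$ and permutations on $W_\lambda$. For a data state $\rho$, let $\rho_\lambda$ be the partial trace over $W_\lambda$ of its $\lambda$-th diagonal block. Define

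$$\rho^{\rm c}=\bigoplus_\lambda\rho_\lambda,\qquad \mathcal T(\rho)=\frac1{m!}\sum_\pi s_\pi\rho s_\pi^\dagger=\bigoplus_\lambda\rho_\lambda\otimes\frac{I}{\dim W_\lambda}.$$

The expectations of collective operators determine both states. We call a channel $\Phi$ *lossless* if $\Psi\circ\Phi=\mathcal T$ for some channel $\Psi$.

We use one standard fact repeatedly.

**(F)** An integer combination of conjugacy class sums of a symmetric group has integer eigenvalues in every representation.

### B. Quasi-local dynamics

A family of *neighborhoods* $N\subseteq\{1,\dots,m\}$ is given. Those of size two are the *edges*, and they are always assumed to form a connected graph on all nodes. Each step selects a neighborhood and applies a channel $\mathcal E_N$ to it. The network state after $t$ steps is $\omega_t$, and $\langle X\rangle_t=\operatorname{Tr}(X\omega_t)$. A subspace is *invariant* if every Kraus operator of every $\mathcal E_N$ preserves it.

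A schedule is *fair* if it selects each neighborhood infinitely often. A *random* schedule selects independently with probabilities $q_N>0$. For random schedules, $\omega_t$ denotes the averaged state unless stated otherwise.

Let $2\gamma$ be the smallest nonzero eigenvalue of the graph Laplacian with edge weights $q_e$, and put

$$\delta=\max_i\sum_{N\ni i}q_N,\qquad \kappa=\delta/\gamma,\qquad \theta_k=\sum_{|N|=k}q_N .$$

The Laplacian has trace at most $m\delta$, so $\kappa\ge1$. For uniformly selected edges, $\kappa=O(1)$ on complete graphs and bounded-degree expanders, and $\kappa\le m^3$ on every connected graph. In general, $\kappa$ is polynomial in $m$ whenever $1/\min_N q_N$ is.

### C. Gossip, Dicke preparation and random purification

The gossip map on an edge is $\rho\mapsto(\rho+s_e\rho s_e)/2$, and its iterates converge to $\mathcal T(\rho)$ [1]. The Dicke map of [2] fixes the two-qubit triplet space and converts $|01\rangle-|10\rangle$ into $|01\rangle+|10\rangle$.

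The symmetric subspace decomposes as [15]

$$\mathcal S=\bigoplus_\lambda V_\lambda\otimes V'_\lambda\otimes|\phi_\lambda\rangle. \tag{1}$$

Here $\lambda$ has at most $\min(d,D)$ rows, the $V'_\lambda$ are inequivalent irreducible representations of the ancilla group $U(D)$, and $\phi_\lambda$ is maximally entangled on $W_\lambda\otimes W_\lambda$. For $D\ge d$, the random purification channel is [7, 10]

$$\mathcal R_D(\rho)=\bigoplus_\lambda\rho_\lambda\otimes\frac{I}{\dim V'_\lambda}\otimes|\phi_\lambda\rangle\langle\phi_\lambda|. \tag{2}$$

It maps $\sigma^{\otimes m}$ to the average of $|\psi\rangle\langle\psi|^{\otimes m}$ over Haar-random purifications $\psi\in\mathbb C^d\otimes\mathbb C^D$ of $\sigma$.

## III. New Results

### A. Preliminary observations

**Definition 1.** A dynamics achieves *purified consensus* if, for every initial data state $\rho$, the network converges to a state that is supported on $\mathcal S$ and has data marginal $\mathcal T(\rho)$.

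Such a dynamics is lossless. In particular, it reaches average consensus for all one-node data observables at once. By (1), it needs $D\ge d$ when $m\ge d$.

All our Kraus operators are built from data permutations and ancilla operators, so they commute with collective operators. The spaces $V_\lambda$ are therefore noiseless subsystems [16], as they are in [13].

**Lemma 1.** *Suppose that all Kraus operators commute with the collective operators, and that $\omega_t$ converges to a state $\omega_\infty$ supported on $\mathcal S$. Then $\omega_\infty$ has data marginal $\mathcal T(\rho)$. For $D\ge d$, its average over the ancilla rotations $u^{\otimes m}$, $u\in U(D)$, is $\mathcal R_D(\rho)$.*

*Proof.* The data marginal of $\omega_\infty$ is permutation invariant and has the same collective expectations as $\rho$. Hence it equals $\mathcal T(\rho)$. By (1) and Schur's lemma, the averaged state has the form (2) with some blocks on the $V_\lambda$. Its data marginal identifies these blocks as $\rho_\lambda$. ∎

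The following bound is a quantitative form of the linearity obstruction in [2]. Let $H$ denote the von Neumann entropy.

**Lemma 2.** *Let $\Phi$ be any lossless channel. For every permutation-invariant $\rho$,*

$$H(\Phi(\rho))\ge H(\rho^{\rm c}),\qquad \operatorname{Tr}\,\Phi(\rho)^2\le\operatorname{Tr}\,(\rho^{\rm c})^2 .$$

*If $\Phi$ is insensitive to the order of the inputs, that is, $\Phi\circ\mathcal T=\Phi$, this holds for every $\rho$.*

*Proof.* Diagonalizing each $\rho_\lambda$ gives $\mathcal T(\rho)=\sum_\alpha r_\alpha\tau_\alpha$. The $r_\alpha$ are the eigenvalues of $\rho^{\rm c}$, and the $\tau_\alpha$ are permutation-invariant states with orthogonal supports. A recovery channel maps $\Phi(\tau_\alpha)$ back to $\tau_\alpha$ and cannot increase trace distance. So the $\Phi(\tau_\alpha)$ also have orthogonal supports, and both inequalities follow for $\sum_\alpha r_\alpha\Phi(\tau_\alpha)$. ∎

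### B. Purifying dynamics by ancilla resets

Take $D=d$ and start all ancillas maximally mixed. On the selected edge, perform the swap test, and reset both ancillas if it fails:

$$\mathcal E_e(\omega)=P_e^+\omega P_e^++\operatorname{Tr}_{{\rm anc}(e)}\!\big(P_e^-\omega P_e^-\big)\otimes\frac{I}{d^2}. \tag{3}$$

A swap test with its outcome ignored is the map $\mathcal G_e$, and the reset does not touch the data. Thus the data marginal follows the gossip algorithm exactly, at every step.

**Theorem 1.** *Under any random schedule on the edges, the dynamics (3) converges to $\mathcal R_d(\rho)$, both in expectation and for almost every realization of the schedule.*

*Proof.* Every state on $\mathcal S$ is fixed. Following the usual approach to dark states [17], we first show that no nonzero invariant subspace $\mathcal W$ is orthogonal to $\mathcal S$.

Such a $\mathcal W$ is preserved by $P_e^+$, and by $OP_e^-$ for every operator $O$ on the two ancillas of $e$. It is therefore preserved by $U_e$, and by all $U_\pi$ because the graph is connected. Hence the same operators preserve it for every pair, whether or not the pair is an edge.

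We claim that for each $r=2,\dots,m$ there is a nonzero vector $v$ such that $\mathcal W$ contains $x\otimes v$ for all vectors $x$ of the first $r$ ancillas. Here $v$ belongs to the remaining tensor factors.

For $r=2$, take a nonzero $\psi\in\mathcal W$. After a permutation, $P^-_{12}\psi\ne0$. Applying operators $O=|x\rangle\langle x'|$ with a suitable fixed $x'$ gives the claim.

For the inductive step, expand $v=\sum_c|c\rangle_{r+1}\otimes v_c$ in the basis of ancilla $r+1$. Choose $c$ with $v_c\ne0$, and choose $a\ne c$. The swapped term carries the factor $\langle c|a\rangle=0$, so

$$\langle a|_1\langle c|_{r+1}\,P^-_{1,r+1}\big(|a\rangle_1\otimes v\big)=\tfrac12v_c .$$

Applying $O=|x\rangle\langle a,c|$ on ancillas $1$ and $r+1$ gives the claim for $r+1$.

At $r=m$, the vector $v$ is a data vector, and $\bar v\otimes v\in\mathcal W$. Its overlap with $(\sum_a|aa\rangle)^{\otimes m}\in\mathcal S$ is $\|v\|^2$, a contradiction.

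Now let $Q$ project onto $\mathcal S^\perp$, and let $\Lambda=\sum_eq_e\mathcal E_e$. The population $\langle Q\rangle_t$ decreases to some $p\geq0$. A limit point $\omega$ of the Cesàro means is stationary and has $\operatorname{Tr}(Q\omega)=p$. Invariance of $\mathcal S$ gives $Q\Lambda(Q\omega Q)Q=Q\omega Q$, and trace preservation then gives $\Lambda(Q\omega Q)=Q\omega Q$. The support of $Q\omega Q$ is thus invariant, so $p=0$.

The population is monotone along every realization, so it also tends to zero almost surely. Lemma 5 in Appendix B gives convergence of the state. Finally, (3) is covariant under ancilla rotations, and the initial ancilla state is invariant under them. Lemma 1 identifies the limit. ∎

This proof gives no polynomial rate. To obtain one, we replace the reset by a more careful correction.

### C. A pairwise map with ordered labels

Fix an ordered orthonormal basis of the ancilla, and call its elements *labels*. For each label $a$, choose a vector $\xi_a=(|bc\rangle-|cb\rangle)/\sqrt2$ with $b\ne c$. The choices are specified in the next two subsections. Let

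$$Z=\sum_{a,b}\operatorname{sgn}(b-a)\,|ab\rangle\langle ab|,$$

and define $\mathcal E_e$ by the Kraus operators

$$P_e^+,\qquad ZP_e^-,\qquad A_e\otimes|\xi_a\rangle\langle aa|\quad\text{for each label }a. \tag{4}$$

The map has the following properties.

1. It is the swap test, followed on failure by the ancilla channel with Kraus operators $Z$ and $|\xi_a\rangle\langle aa|$. So it is trace preserving, and the data marginal again undergoes the gossip map.
2. Exchanging the two nodes changes the Kraus operators only by signs, so edges need no orientation.
3. With trivial data and two labels, it is the Dicke map of [2].

Put $y^a_e=A_e\otimes|aa\rangle\langle aa|$. Let $X$ be a network operator that is diagonal in the labels, and let $X^{(a)}=\langle\xi_a|X|\xi_a\rangle\otimes I$, with the matrix element taken on the ancillas of $e$. Since $X$ commutes with $Z$, and $Z^2=I-\sum_a|aa\rangle\langle aa|$,

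$$\mathcal E_e^\dagger(X)=\mathcal G_e(X)+\sum_a y_e^a\big(X^{(a)}-X\big)y_e^a. \tag{5}$$

Call a vector *sorted* if $y^a_p$ annihilates it for every label $a$ and every pair $p$. Equivalently, the data of the nodes sharing a label are symmetric. Let $\mathcal K$ be the space of sorted vectors, and note that $\mathcal S\subseteq\mathcal K$.

Once the state is sorted, only the positions of the labels remain to be symmetrized. The next proof extends the closure of pair projectors, known for two labels [3–5], to ordered labels.

**Lemma 3.** *Let the edges act by (4). Let $\mathcal W\subseteq\mathcal K$ be an invariant subspace on which any larger neighborhoods act as $\mathcal G_N$. Starting in $\mathcal W$, the population of $\mathcal S^\perp$ tends to zero under every fair schedule. Under a random schedule it is at most $\eta$ after $O_D(\theta_2^{-1}\kappa m^2\log m\,\log(m/\eta))$ steps.*

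*Proof.* On $\mathcal K$ only the first two operators in (4) act. They commute with the label counts $n_a$, so we may fix these counts.

Choose a label string $x_0$ with these counts. Let $F$ be the space of data vectors fixed by the permutations that fix $x_0$. The map

$$v\otimes|\pi x_0\rangle\longmapsto s_\pi v\otimes|\pi x_0\rangle \tag{6}$$

is a well-defined unitary from $F\otimes\operatorname{span}\{|\pi x_0\rangle\}$ onto this sector of $\mathcal K$. In these coordinates, $U_\pi$ and $Z$ act on the label string alone. We may therefore discard the data. Rename the labels that occur as $1,\dots,r$, keeping their order.

For $a<b$, write $|ab^\pm\rangle=(|ab\rangle\pm|ba\rangle)/\sqrt2$, so that $Z|ab^-\rangle=|ab^+\rangle$. Let $B$ be a tridiagonal $r\times r$ matrix, let $e=\{i,j\}$, and put $\bar B=(B_i+B_j)/2$. For $a<b$ and $a'<b'$,

$$\langle a'b'^\pm|B_i|ab^\pm\rangle=\langle a'b'|\bar B|ab\rangle\pm\langle b'a'|\bar B|ab\rangle .$$

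The last term requires $a'=b$ or $b'=a$. In either case it is a multiple of an entry of $B$ at distance at least two from the diagonal, so it vanishes. Hence $P^-_eZB_iZP^-_e=P^-_eB_iP^-_e$, which gives $\mathcal E_e^\dagger(B_i)=\mathcal G_e(B_i)$.

Let $z_p$ project the pair $p$ onto the span of the vectors $|ab^-\rangle$ with $b=a+1$. It is a sum of products of tridiagonal one-node operators. Therefore $\mathcal E_e^\dagger(z_p)=\mathcal G_e(z_p)$ for $p\ne e$, while $\mathcal E_e^\dagger(z_e)=0$. For $Y=\sum_pz_p$ we obtain $\mathcal E^\dagger_e(Y)=Y-z_e$.

Lemma 4 in Appendix A now applies with $V=Y$. It gives $\langle Y\rangle_t\to0$ for fair schedules. For random schedules, $\langle Y\rangle_t$ halves every $O(\theta_2^{-1}\kappa m^2\log m)$ steps.

It remains to compare $Y$ with the projector $Q$ onto $\mathcal S^\perp$. Put $Y_{ac}=\sum_p|ac^-\rangle\langle ac^-|_p$. If $x^{ij}$ denotes the string $x$ with entries $i$ and $j$ exchanged, then

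$$\langle g|Y_{ac}|g\rangle=\tfrac14\sum_x\ \sum_{i:\,x_i=a}\ \sum_{j:\,x_j=c}|g(x)-g(x^{ij})|^2 .$$

For $a<b<c$, an exchange of $a$ and $c$ can be routed through any position carrying $b$:

$$(a,b,c)\to(a,c,b)\to(b,c,a)\to(c,b,a).$$

Cauchy–Schwarz and summation over that position give $n_bY_{ac}\le3(2n_aY_{bc}+n_cY_{ab})$. Since $n_b\ge1$, we have $Y_{ac}\le6m(Y_{ab}+Y_{bc})$. Induction on $c-a$ yields $Y_{ac}\le(6m)^DY$. By (F),

$$Q\le2\sum_pP^-_p=2\sum_{a<c}Y_{ac}\le D^2(6m)^D\,Y .$$

As $\|Y\|\le m^2$, a total of $O_D(\log(m/\eta))$ halvings suffices. ∎

### D. Purifying dynamics with optimal purity for qubits

Let $d=2$. Use the labels $0,1,2$, start every ancilla in $|0\rangle$, and take

$$\xi_0=\xi_1=\xi_2=(|12\rangle-|21\rangle)/\sqrt2. \tag{7}$$

The sectors $\lambda$ are now indexed by the total spin $j$.

**Theorem 2.** *Let all neighborhoods be edges. The dynamics (4), (7) achieves purified consensus under every fair schedule. The limit does not depend on the graph or on the schedule, and it equals*

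$$\omega_\infty=\bigoplus_j\iota_j\,\rho_j\,\iota_j^\dagger$$

*for fixed isometries $\iota_j:V_j\to\mathcal S$ with orthogonal ranges. Thus both bounds of Lemma 2 are attained for every input. Under a random schedule, $\|\omega_t-\omega_\infty\|_1\le\varepsilon$ for every input after*

$$O\big(\kappa\,m^2\log m\,\log(m/\varepsilon)\big)$$

*steps.*

*Proof.* Let $n_a$ count the nodes with label $a$, and let $\mathbf J_a=\frac12\sum_i\boldsymbol\sigma_i\otimes|a\rangle\langle a|_i$ be their total data spin. With $f(x)=x(x+1)$,

$$Y_a:=\sum_py_p^a=\tfrac12\big[f(n_a/2)-\mathbf J_a^2\big]. \tag{8}$$

Let $\mathcal W_0$ be the common kernel of the components of $\mathbf J_1+\mathbf J_2$. It supports the initial state.

The first two operators in (4) commute with each $\mathbf J_a$. The others commute with $\mathbf J_1+\mathbf J_2$, because the contribution of the edge annihilates a data singlet whose labels are in the state $|aa\rangle$ or $\xi_a$. So $\mathcal W_0$ is invariant. The operators $n_a$ and $\mathbf J_a^2$ commute with one another and preserve $\mathcal W_0$. We follow the chain

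$$\mathcal W_0\ \supseteq\ \mathcal W_1=\mathcal W_0\cap\ker Y_0\ \supseteq\ \mathcal W_2=\mathcal W_0\cap\mathcal K\ \supseteq\ \mathcal W_3=\mathcal W_0\cap\mathcal S .$$

These stages belong only to the analysis. The same map is applied throughout.

*Stage 1: singlets leave class 0.* This is the extraction process of [13], run on a graph. Apply Lemma 4 with $z_p=y_p^0$ and $V=Y_0$.

For these observables, only the term $a=0$ in (5) is nonzero, which gives hypothesis (a). That term deletes from $Y_0$ all summands meeting $e$. Hence $\mathcal E_e^\dagger(Y_0)\le Y_0-y_e^0$, which is hypothesis (b). This inequality also shows that $\mathcal W_1$ is invariant. By (F), the population outside $\mathcal W_1$ is at most $2\langle Y_0\rangle_t$.

*Stage 2: classes 1 and 2 become symmetric.* Work on $\mathcal W_1$, where the term $a=0$ in (5) vanishes. Put $z_p=y_p^1+y_p^2$. Hypothesis (a) again follows from (5).

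Let $\mathbf R$ be the contribution to $\mathbf J_1$ of the nodes outside $e$. On the range of $y^a_e$ we have $\mathbf J_1^2=\mathbf R^2$. After relabeling, exactly one node $i\in e$ has label 1. Since $A_e\boldsymbol\sigma_iA_e=0$,

$$A_e\big(\mathbf R+\tfrac12\boldsymbol\sigma_i\big)^2A_e=\big(\mathbf R^2+\tfrac34\big)A_e .$$

Equation (5) therefore gives the exact identity

$$\mathcal E_e^\dagger(\mathbf J_1^2)=\mathbf J_1^2+\tfrac34\sum_ay_e^a. \tag{9}$$

The number $\nu=(n_1+n_2)/2$ is conserved on $\mathcal W_1$. So $V=\frac43[f(\nu/2)-\mathbf J_1^2]$ satisfies hypothesis (b) with equality.

We next compare $V$ with $Y=Y_1+Y_2$. On $\mathcal W_0$ we have $\mathbf J_1^2=\mathbf J_2^2$. On a joint eigenspace, write this common value as $f(\ell)$, and write $n_{1,2}=\nu\pm u$. The spin of either class is at most half its size, so $\ell\le(\nu-|u|)/2$. Hence

$$f(\nu/2)-f(\ell)\ge\tfrac14|u|(2\nu-|u|)\ge\tfrac14u^2 .$$

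By (8), $Y=f(\nu/2)-f(\ell)+u^2/4$. It follows that

$$0\le\tfrac34V\le Y\le\tfrac32V\qquad\text{on }\mathcal W_1 .$$

Thus $\mathcal W_2=\mathcal W_1\cap\ker V$ is invariant, and Lemma 4 applies. By (F), the population outside $\mathcal W_2$ is at most $2\langle Y\rangle_t\le3\langle V\rangle_t$.

*Stage 3: the labels are symmetrized.* Lemma 3 takes $\mathcal W_2$ to $\mathcal W_3$, where every state is fixed.

In the first two stages, $V\le m^2$ and $V\le2\sum_pz_p$. Each of the three stages therefore reduces the unwanted population to $\eta$ in $O(\kappa m^2\log m\,\log(m/\eta))$ random steps. Under a fair schedule that population tends to zero. Lemma 5 gives convergence and the time bound, and Lemma 1 gives the data marginal.

*Identification of the limit.* By (6), the sector of $\mathcal S$ with counts $(n_0,n_1,n_2)$ is $V_{n_0/2}\otimes V_{n_1/2}\otimes V_{n_2/2}$. The condition $\mathbf J_1+\mathbf J_2=0$ forces $n_1=n_2$, and it selects a single vector in the last two factors. Hence $\mathcal W_3$ contains exactly one copy $\iota_jV_j$ of each allowed spin $j$, and this copy has $n_0=2j$.

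Collective expectations are conserved, so the diagonal blocks of $\omega_\infty$ are $\iota_j\rho_j\iota_j^\dagger$. Each Kraus operator changes $n_0$ by a definite amount, so $\omega_t$ always commutes with $n_0$. The off-diagonal blocks therefore vanish. ∎

For this rule, the factor $m^2$ cannot be improved. On a spin-zero input, $\mathbf J_1^2$ starts at $0$ and ends at $f(m/4)\ge m^2/16$. By (9), its expectation gains at most $3/4$ per step. So at least $m^2/24$ steps are needed to put half of the population in $\mathcal S$, on any graph.

### E. Polynomial-time purifying dynamics in every dimension

Let $D=2^{d-1}$. Write the labels as bit strings $a=(a_d,\dots,a_2)$, ordered in any fixed way, and start all bits at $0$.

Call two nodes *$k$-equivalent* if their bits $a_d,\dots,a_k$ agree. All nodes are $(d+1)$-equivalent, and 2-equivalence means equal labels. For a set $K$ of $k$ nodes, define the projector

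$$y_K=A_K\otimes\mathbf 1[\text{the nodes of }K\text{ are }k\text{-equivalent}] .$$

It vanishes when $k=d+1$. The local maps are as follows.

1. On an edge, use (4) with $\xi_a=(|aa'\rangle-|a'a\rangle)/\sqrt2$, where $a'$ is $a$ with the bit $a_2$ flipped.
2. On a neighborhood $N$ of size $k$, with $3\le k\le d$, measure $\{y_N,I-y_N\}$. On outcome $y_N$, reset the bits $a_k$ of its nodes to independent uniform bits. After either outcome, permute the nodes of $N$ uniformly at random.

**Theorem 3.** *Suppose that the neighborhood sizes are exactly $2,\dots,\min(d,m)$, and let $\theta$ be the least $\theta_k$ over these sizes. The dynamics above achieves purified consensus under every fair schedule. Under a random schedule the averaged dynamics also achieves it, and $\|\omega_t-\omega_\infty\|_1\le\varepsilon$ for every input after*

$$O_d\big(\theta^{-1}\kappa\,m^{d+2}\log m\,\log(m/\varepsilon)\big)$$

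*steps.*

*Proof.* Let $Y_k=\sum_{|K|=k}y_K$ and $\mathcal W_k=\bigcap_{l\ge k}\ker Y_l$. For $k>\min(d,m)$, the space $\mathcal W_k$ is the whole space. Assume that $\mathcal W_{k+1}$ is invariant, where $2\leq k\le\min(d,m)$. We show that $\mathcal W_k$ is invariant and attracts every state on $\mathcal W_{k+1}$.

*Step 1: only neighborhoods of size $k$ matter.* Let $\mathcal B_k$ be the algebra of operators that are diagonal in the bits $a_d,\dots,a_k$ and act trivially on the lower bits. For Hermitian $X\in\mathcal B_k$ we claim that, as quadratic forms on $\mathcal W_{k+1}$,

$$\mathcal E_N^\dagger(X)-\mathcal G_N(X)=\begin{cases}y_N(X'-X)y_N,&|N|=k,\\0,&|N|\ne k.\end{cases} \tag{10}$$

Here $X'$ is $X$ averaged over the new values of the bits $a_k$ in $N$.

For edges, this is (5). For $|N|>k$, the outcome $y_N$ never occurs on $\mathcal W_{k+1}$, so the map acts as $\mathcal G_N$.

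Suppose that $3\le|N|\le k$. In every label block where $y_N\ne0$, the nodes of $N$ agree in all bits on which $X$ depends. In such a block, $\mathcal G_N(X)$ commutes with the data permutations of $N$, and hence with $A_N$. The measurement therefore leaves $\mathcal G_N(X)$ unchanged.

If $|N|<k$, the reset acts on bits that $X$ does not involve. If $|N|=k$, it contributes $y_N\mathcal G_N(X'-X)y_N$. The permutation average can be dropped, because $s_\pi A_N=\pm A_N$ for $\pi\in\mathfrak S_N$. This proves (10).

Taking $X=y_K$ with $|K|=k$ gives hypothesis (a) of Lemma 4 for $z_K=y_K$. Taking $X=Y_k$ shows that $\mathcal W_k$ is invariant.

*Step 2: antisymmetric $k$-tuples are neutral.* Consider the permutation-invariant observable

$$C=\sum_{i<j}\Big(s_{ij}-\frac1k\Big)\otimes\mathbf 1[i,j\text{ are }k\text{-equivalent}]\ \in\ \mathcal B_k .$$

For $|N|=k$, we evaluate $y_N(C'-C)y_N$ term by term. Pairs disjoint from $N$ contribute zero.

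Next take $i\in N$ and $j\notin N$. The coset decomposition of the antisymmetrizer is

$$(k+1)A_{N\cup\{j\}}=\Big(I-\sum_{l\in N}s_{lj}\Big)A_N .$$

The operator $A_Ns_{lj}A_N$ does not depend on $l\in N$. Multiplying on the left by $A_N$ therefore gives

$$A_N\Big(s_{ij}-\frac1k\Big)A_N=-\frac{k+1}{k}\,A_{N\cup\{j\}}. \tag{11}$$

Both before and after relabeling, this pair contributes only in label blocks where $j$ is $(k+1)$-equivalent to the nodes of $N$. By (11), its contribution is a function of the labels times $y_{N\cup\{j\}}$. That operator annihilates $\mathcal W_{k+1}$.

Finally, take a pair inside $N$. On the range of $y_N$ we have $s_{ij}=-1$, so its term equals $-(1+1/k)$ before relabeling. Afterwards the two nodes are $k$-equivalent with probability $1/2$ if $k\ge3$, and with probability $0$ if $k=2$. The total gain is $(k^2-1)/4$ for $k\ge3$, and $3/2$ for $k=2$.

In both cases the gain is at least one, so

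$$\mathcal E_N^\dagger(C)\ge C+y_N\qquad\text{on }\mathcal W_{k+1},\quad |N|=k .$$

By (10), the other neighborhoods preserve the expectation of $C$. Since $\|C\|\le m^2$, the operator $V=m^2I-C$ satisfies hypothesis (b), with $0\le V\le2m^2$.

*Step 3: convergence at level $k$.* In each label block, $Y_l$ is a central element of the group algebra of the data permutations preserving the $l$-equivalence classes. These groups are nested, so the $Y_l$ commute. Let $Q_k$ project onto $\mathcal W_{k+1}\ominus\mathcal W_k$. Then (F) gives $Q_k\le k!\,Y_k$ on $\mathcal W_{k+1}$.

Under a fair schedule, Lemma 4 gives $\langle Q_k\rangle_t\to0$. Under a random schedule, $\langle Q_k\rangle_t$ is nonincreasing, so the same lemma gives

$$\langle Q_k\rangle_t\le\frac{2\,k!\,m^2T_k}{t},\qquad T_k=O_d(\theta^{-1}\kappa m^k\log m).$$

Let $\Lambda=\sum_Nq_N\mathcal E_N$ and $t_0=\lceil4\,k!\,m^2T_k\rceil$. As a form on $\mathcal W_{k+1}$, the operator $(\Lambda^\dagger)^{t_0}(Q_k)$ lies between $0$ and $I/2$, and it vanishes on $\mathcal W_k$. It is therefore at most $Q_k/2$. So the population of $Q_k$ halves every $t_0$ steps.

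*Step 4: conclusion.* The induction reaches $\mathcal W_2\subseteq\mathcal K$, on which the larger neighborhoods act as $\mathcal G_N$. Lemma 3 then leads to $\mathcal W_2\cap\mathcal S$, where every state is fixed. There are at most $d$ stages, and Lemmas 5 and 1 complete the proof. ∎

**Corollary 1.** *Run the dynamics of Theorem 3 in an ancilla basis drawn once from the Haar measure and shared by all nodes. Averaged over this basis, the limit is exactly $\mathcal R_D(\rho)$ with $D=2^{d-1}$, and the time bound of Theorem 3 holds. For qubits, this uses only pairwise maps and one ancilla qubit per node.*

*Proof.* Changing the basis by $u$ conjugates $\omega_t$ by $u^{\otimes m}$ on the ancillas. Apply Lemma 1, and note that averaging does not increase trace distance. ∎

Few large neighborhoods are needed. One set of $d$ nodes and its subsets suffice, with edges everywhere else. In particular, if each physical site hosts $\lceil d/2\rceil$ nodes, all maps can be placed on pairs of adjacent sites.

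## IV. A Toy Example

Consider three qubits with edges $\{1,2\}$ and $\{2,3\}$. Let the first two start in the singlet $|\chi\rangle$, and the third in an unknown state $|\varphi\rangle$. The collective state is $|\varphi\rangle$ in the sector $j=1/2$.

- **Gossip** keeps $\varphi$ but randomizes the two-dimensional factor $W_{1/2}$. Its limit has purity $1/2$.
- **The Dicke algorithm**, for $\varphi=|0\rangle$, produces the pure W state. It produces the same output from the W state itself, so it has lost the total spin.
- **The rule of Theorem 2** produces, for every $\varphi$, the pure state

$$\frac1{\sqrt6}\sum_{\pi\in\mathfrak S_3}U_\pi\Big(|\chi\rangle_{12}|\varphi\rangle_3\otimes|1,2,0\rangle\Big).$$

The six label strings are orthogonal, so tracing out the ancillas returns the gossip output.

The difference grows with the network. On $m$ maximally mixed qubits, gossip leaves $m$ bits of entropy. The rule of Theorem 2 has the same data marginal at every step. Yet its final joint state has rank $\sum_j(2j+1)\le(m+2)^2/4$, and so has entropy at most $2\log_2(m+2)-2$.

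## V. Conclusions

A network can reach consensus in the symmetric subspace without losing collective information. It needs only an ancilla of fixed dimension at each node and local maps that do not depend on its size. In every dimension, the random purification channel is the limit of one such pairwise process. For qubits, another pairwise process attains the purity bound of Lemma 2, although that bound allows arbitrary global operations.

The polynomial rules do not improve on the gate counts of circuits tailored to a known $m$. Their advantage is that they need no node identities, no prescribed order of interactions and no stopping time.

Two questions remain for $d\ge3$. Theorem 1 is pairwise but has no polynomial rate, while Theorem 3 has one but uses maps on up to $d$ nodes. We do not know whether a size-independent pairwise rule, with one data register per node, can converge in polynomial time. Also, the limits in both theorems have entropy at most $\log\dim\mathcal S=O_d(\log m)$, but we have no local rule that attains the bound of Lemma 2 exactly in these dimensions.

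## Appendix A: Detection Lemma

The following lemma turns a bound on the expected number of corrections into a bound on time. It uses two published results.

- In finite dimension, consider an infinite product drawn from finitely many orthogonal projections, each occurring infinitely often. It converges to the projection onto the intersection of their ranges [18].
- Consider the process that transposes the endpoints of each edge $e$ at rate $q_e$. Its spectral gap on permutations equals that of the weighted graph Laplacian [19]. Its gap on $k$-subsets is therefore at least as large.

**Lemma 4.** *Let $\mathcal W$ be invariant, and suppose that some neighborhood has size $k$. For each $k$-set $K$, let $z_K$ be a projector acting on $K$, with $U_\pi z_KU_\pi^\dagger=z_{\pi(K)}$. Put $z_N=0$ if $|N|\ne k$, and let $Y=\sum_Kz_K$. Suppose that, as quadratic forms on $\mathcal W$, there is an operator $V\ge0$ such that for every neighborhood $N$ and every $k$-set $K$,*

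$$\text{(a)}\quad -z_N\le\mathcal E_N^\dagger(z_K)-\mathcal G_N(z_K)\le z_N,\qquad\qquad\text{(b)}\quad\mathcal E_N^\dagger(V)\le V-z_N .$$

*Then, for every initial state on $\mathcal W$:*

1. *Under a fair schedule, $\langle Y\rangle_t\to0$.*
2. *Under a random schedule, $\sum_{t\ge0}\langle Y\rangle_t\le T_k\langle V\rangle_0$, where $T_k=O_k(\theta_k^{-1}\kappa m^k\log m)$.*
3. *If also $V\le2Y$ on $\mathcal W$, then under a random schedule $\langle V\rangle_t$ at least halves every $\lceil4T_k\rceil$ steps.*

*Proof.* Let $u_t(K)=\langle z_K\rangle_t$. Let $G_N$ be the operator that averages a function of $k$-sets over the permutations of $N$. It is both a stochastic matrix and an orthogonal projection.

For a fair schedule $(N_t)$, hypothesis (a) gives

$$u_{t+1}=G_{N_t}u_t+r_t,\qquad \|r_t\|_\infty\le\langle z_{N_t}\rangle_t .$$

By (b), $\sum_t\langle z_{N_t}\rangle_t\le\langle V\rangle_0$, so the perturbations are summable. By [18] and connectivity, every tail product of the $G_{N_t}$ converges to the projection onto constants. Hence $u_t$ converges to a constant function. Some $k$-set is selected infinitely often and $\langle z_{N_t}\rangle_t\to0$, so the constant is zero. This proves 1.

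For a random schedule, put $G=\sum_Nq_NG_N$ and $h_t=\sum_{|N|=k}q_Nu_t(N)$. By (b), $\sum_th_t\le\langle V\rangle_0$. The difference in (a) vanishes when $N$ and $K$ are disjoint, so

$$u_{t+1}=Gu_t+r_t,\qquad |r_t(K)|\le\sum_{\substack{|N|=k\\N\cap K\ne\emptyset}}q_Nu_t(N).$$

The matrix $G$ is symmetric, stochastic and positive semidefinite. We have $I-G\ge\sum_eq_e(I-G_e)$, so its spectral gap is at least $\gamma$ by [19]. For $\tau=\lceil\gamma^{-1}\ln(2m^k)\rceil$, every entry of $G^\tau$ is therefore at least

$$\binom mk^{-1}-e^{-\gamma\tau}\ge\frac1{2m^k}.$$

Let $\mu_0(K)=q_K$, taken to be zero if $K$ is not a neighborhood, and let $\mu_s=G^s\mu_0$. The loads $\sum_{K\ni i}\mu_s(K)$ evolve by a doubly stochastic matrix on the nodes, so they never exceed $\delta$. The $k$-sets meeting a given $k$-set thus have total $\mu_s$-mass at most $k\delta$. It follows that $|\mu_s\cdot r_t|\le k\delta h_t$, and

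$$h_{t+\tau}=\mu_\tau\cdot u_t+\sum_{s=0}^{\tau-1}\mu_{\tau-1-s}\cdot r_{t+s}\ \ge\ \frac{\theta_k}{2m^k}\langle Y\rangle_t-k\delta\sum_{s=0}^{\tau-1}h_{t+s}.$$

Summing over $t$ proves 2, with $T_k=2m^k(1+k\delta\tau)/\theta_k$.

Finally, $\langle V\rangle_t$ is nonincreasing. If $V\le2Y$, then $t\langle V\rangle_t\le2T_k\langle V\rangle_0$. Restarting this estimate every $\lceil4T_k\rceil$ steps proves 3. ∎

## Appendix B: Nested Invariant Subspaces

**Lemma 5.** *Let $\mathcal X_0\supseteq\dots\supseteq\mathcal X_L$ be invariant subspaces. Suppose that $\omega_0$ is supported on $\mathcal X_0$, and that all maps fix every state on $\mathcal X_L$. Suppose also that, from any starting time and any state on $\mathcal X_{l-1}$, the population outside $\mathcal X_l$ tends to zero. Then $\omega_t$ converges to a state on $\mathcal X_L$. If stage $l$ always reaches population at most $\eta$ within $t_l$ steps, then*

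$$\|\omega_t-\omega_\infty\|_1\le4L\sqrt\eta\qquad\text{for }t\ge t_1+\dots+t_L .$$

*Proof.* For a projector $P$ and a positive operator $\omega$ of trace at most one, the gentle measurement inequality gives

$$\|\omega-P\omega P\|_1\le2\sqrt{\operatorname{Tr}[(I-P)\omega]} .$$

Run the dynamics until the population outside $\mathcal X_1$ is at most $\eta$, and replace the state by its compression to $\mathcal X_1$. Repeat for $\mathcal X_2,\dots,\mathcal X_L$. Each replacement costs at most $2\sqrt\eta$ in trace norm, and channels do not increase this error.

The last compression is fixed by all maps. The true state therefore remains within $2L\sqrt\eta$ of it at every later time. Since $\eta$ is arbitrary, $\omega_t$ is a Cauchy sequence with limit supported on $\mathcal X_L$. The triangle inequality gives the stated bound. ∎
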